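\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Worst-Case Star Discrepancy of Pairwise Negatively Dependent Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The notions of negative dependence used for variance reduction involve only two sample points at a time. We determine what they imply for the expected star discrepancy of $N$ points in $[0,1)^d$.

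For each fixed $\eps\in(0,1)$ outside one sequence tending to zero, the sample size that guarantees expected discrepancy at most $\eps$ has exact order $(d\log d)^{\kappa(\eps)}$. Here $\kappa(\eps)$ is an integer of order $\log(2/\eps)$, equal to $2$ for $1/e<\eps<1$. This holds alike for pairwise negatively dependent, conditionally negatively quadrant dependent (NQD), coordinatewise independent NQD, and pairwise independent sampling schemes.

For fixed $d$ the notions behave differently. The exact worst-case order is $N^{-1/3}(\log N)^{2(d-1)/3}$ under pairwise negative dependence, $N^{-1/3}$ under either NQD property, and $N^{-1/2}(\log N)^d$ under pairwise independence.
\end{abstract}

\section{Introduction}

The average of a function over random points $p_1,\ldots,p_N$, each uniformly distributed in $[0,1)^d$, is an unbiased estimator of its integral. One may judge the points by the variance of this estimator or by their star discrepancy. For plain Monte Carlo (MC) sampling and $N\ge d$, the expected star discrepancy is of order $\sqrt{d/N}$ \cite{HNWW01,Doe14}. A number of points linear in $d$ therefore suffices for any fixed accuracy.

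Negative dependence has been used to carry both kinds of guarantee over to dependent points. Lemieux \cite{Lem18} derived variance bounds from conditions on the joint law of two points. Such conditions hold for Latin hypercube samples, for randomly shifted and jittered rank-1 lattices \cite{WG19}, and for scrambled $(0,m,d)$-nets \cite{WLD21}. Gnewuch and Hebbinghaus \cite{GH21} derived discrepancy bounds from a condition on the joint law of all $N$ points.

Wnuk, Gnewuch and Hebbinghaus \cite{WGH20} compared the two kinds of hypotheses and showed by examples that neither implies the other. Their comparison suggests a question about the conclusions: \emph{how large can the star discrepancy be if only one of the bivariate conditions is known?}

We answer this for the three bivariate notions of \cite{WGH20} and for pairwise independence. The middle column below gives the exact order of the largest possible expected star discrepancy for fixed $d$. The right column gives the exact order in $d$ of the sample size from which on the expected star discrepancy must be at most a fixed $\eps$.

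\begin{center}
\begin{tabular}{l|c|c}
notion & $d$ fixed & $\eps$ fixed\\ \hline
pairwise independent & $N^{-1/2}(\log N)^d$ & $(d\log d)^k$\\
coordinatewise independent NQD & $N^{-1/3}$ & $(d\log d)^k$\\
conditionally NQD & $N^{-1/3}$ & $(d\log d)^k$\\
pairwise negatively dependent & $N^{-1/3}(\log N)^{2(d-1)/3}$ & $(d\log d)^k$
\end{tabular}
\end{center}

The right column holds for $\eps_k<\eps<\eps_{k-1}$. Here $\eps_k$ is the largest amount by which the probability of an intersection of $k$-wise independent events can differ from the product of their probabilities; one has $\eps_1=1$ and $\eps_2=1/e$. Thus in high dimension the worst-case discrepancy descends a staircase. It stays near $1$ until $N$ is of order $(d\log d)^2$, then near $1/e$ until $N$ is of order $(d\log d)^3$, and so on. We do not determine the order at the exceptional values $\eps=\eps_k$.

Let us discuss the closest earlier work. Suzuki \cite{Suz26} recently proved that $r$-wise independent points satisfy the MC bound for some $r=O(d(1+\log(1+N/d)))$. Our results treat the opposite end, $r=2$, where no bound of the form $Cd^aN^{-b}$ with $b>0$ holds. Dick and Pillichshammer \cite{DP26}, building on Even et al.\ \cite{EGLNV98}, control the star discrepancy through low-dimensional projections and obtain sample sizes $(ed)^{O(1+\log(1/\eps))}$ for Korobov's $p$-sets. Our upper bound in high dimension follows the same principle, but reaches the exact powers of $d$ and $\log d$. In fixed dimension, the classical comparison of $L_2$- and star discrepancy \cite{NTT90} gives the rate $N^{-1/(d+2)}$ under pairwise negative dependence, which is the right order only for $d=1$. The upper bound in the first row of the middle column is the standard Rademacher--Menshov argument.

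The main new tool is Proposition~\ref{plant}. It shows that a bounded random perturbation of the uniform density with mean zero and covariance operator of norm $O(1/N)$ can be hidden, with constant probability, inside an exactly pairwise independent sample.

Section~\ref{S2} reviews the notions involved. Section~\ref{S3} contains the upper bounds and Section~\ref{S4} the matching examples. In Section~\ref{S5} we combine them to compare the notions.

We close the introduction with some notation. Throughout, $N\ge2$, $[m]=\{1,\ldots,m\}$, and $\lambda$ is the Lebesgue measure in any dimension. The inner product and norm of $L^2(\lambda)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a vector $\bj$ we write $|\bj|=\sum_i|j_i|$. We put $\mathcal C_1^d=\{[a,1)\mid a\in[0,1)^d\}$. For $\cP=(p_j)_{j=1}^N$ let
\[
\mu(A)=\frac1N\sum_{j=1}^N\1_A(p_j),\qquad \Delta=\mu-\lambda,\qquad
D_N^*(\cP)=\sup_{a\in[0,1]^d}|\Delta([0,a))|.
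\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ are used only for fixed dimension and hide constants depending on $d$ alone.

\section{Review of Bivariate Notions of Negative Dependence}\label{S2}

\subsection{Four Classes of Sampling Schemes}

A \emph{sampling scheme} is an exchangeable family $\cP=(p_j)_{j=1}^N$ of uniformly distributed points in $[0,1)^d$. To \emph{symmetrize} a family of points means to relabel it by an independent uniform permutation. The density of $(p_1,p_2)$, if it exists, is called the \emph{pair density}. Real random variables $X,Y$ are \emph{negatively quadrant dependent} (NQD) if $\Prob(X\ge\alpha,Y\ge\beta)\le\Prob(X\ge\alpha)\Prob(Y\ge\beta)$ for all $\alpha,\beta$.

\begin{definition}[cf.\ \cite{Lem18,WGH20}]
A sampling scheme is
\begin{itemize}
\item \emph{pairwise independent} (PI) if $p_1$ and $p_2$ are independent;
\item \emph{coordinatewise independent NQD} (CI) if the $d$ pairs $(p_1^{(i)},p_2^{(i)})$ are independent and each of them is NQD;
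\item \emph{conditionally NQD} (CN) if each pair $(p_1^{(i)},p_2^{(i)})$ is NQD conditionally on every event $\{p_1\in A,\,p_2\in B\}$ of positive probability, where the measurable sets $A,B$ depend only on the first $i-1$ coordinates;
\item \emph{pairwise negatively dependent} (PN) if $\Prob(p_1\in Q,p_2\in R)\le\lambda(Q)\lambda(R)$ for all $Q,R\in\mathcal C_1^d$.
\end{itemize}
\end{definition}

Property PI implies CI, and CI implies both CN and PN. Concatenating the coordinates of independent schemes preserves PI and CI. The star discrepancy of a concatenation is at least that of each part.

For a measurable set $A$ depending only on the first $i-1$ coordinates and an interval $I$, put
\[
W_i(A,I)=\mu(A\cap\{x_i\in I\})-\lambda(I)\mu(A).
\]

\begin{lemma}\label{var}
\begin{itemize}
\item[(i)] If $\cP$ is CN and $N\lambda(A)\ge2$, then
\[
\E W_i(A,[\alpha,1))^2\le\frac{\alpha(1-\alpha)\lambda(A)}{N}\left(1+\frac{2\,\E\Delta(A)^2}{\lambda(A)^2}\right).
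\]
\item[(ii)] Let $\cP$ be PN or CN. If $Q\in\mathcal C_1^d$ depends on at most $k$ coordinates and $N\lambda(Q)\ge2$, then $\E\Delta(Q)^2\le(2^k-1)\lambda(Q)/N$.
\item[(iii)] If $\cP$ is PN or CN, then $\E\Delta(B)^2\lesssim1/N$ for all boxes $B=[a,b)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Q=A\cap\{x_i\ge\alpha\}$ and $w=\1_Q-(1-\alpha)\1_A$. Consider the symmetric bilinear form $b(f,g)=\E\sum_{j\ne j'}f(p_j)g(p_{j'})$. Property CN gives $b(\1_Q,\1_Q)b(\1_A,\1_A)\le b(\1_Q,\1_A)^2$. The Gram determinant does not change if $\1_Q$ is replaced by $w$.

Put $S=\sum_jw(p_j)$, and let $X=N\mu(A)$ have mean $m$ and variance $\sigma^2$. Since $\int w=\int w\1_A=0$, we obtain
\[
(\E S^2-N\|w\|^2)(m^2-m+\sigma^2)\le\Cov(S,X)^2\le\sigma^2\,\E S^2 .
\]
Hence $\E S^2\le N\|w\|^2(1+\sigma^2/(m^2-m))$. Now use $S=NW_i(A,[\alpha,1))$, $\|w\|^2=\alpha(1-\alpha)\lambda(A)$ and $m^2-m\ge m^2/2$.

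(ii) Put $\rho(Q)=N\,\E\Delta(Q)^2/\lambda(Q)$, which vanishes for $k=0$. Under PN we have $\rho(Q)\le1$. Under CN write $Q=A\cap\{x_i\ge\alpha\}$, where $i$ is the last coordinate on which $Q$ depends. Then $\Delta(Q)=(1-\alpha)\Delta(A)+W_i(A,[\alpha,1))$, and (i) yields
\[
\sqrt{\rho(Q)}\le\sqrt{(1-\alpha)\rho(A)}+\sqrt{\alpha(1+\rho(A))}\le\sqrt{2\rho(A)+1}.
\]
The claim follows by induction on $k$.

(iii) A box $Q\in\mathcal C_1^d$ of volume less than $2/N$ lies in some $Q'\in\mathcal C_1^d$ of volume $2/N$, and $\E\Delta(Q)^2\le\E\mu(Q')^2$. So (ii) gives the claim on $\mathcal C_1^d$. Inclusion-exclusion extends it to all boxes.
\end{proof}

\subsection{Limited Independence of Binary Random Variables}

\begin{definition}
For $k\in\N$ let
\[
\eps_k=\sup\Big|\Prob(T_1=\cdots=T_s=1)-\prod_{r=1}^s\Prob(T_r=1)\Big|,
\]
where the supremum runs over all $s\in\N$ and all $k$-wise independent $\{0,1\}$-valued random variables $T_1,\ldots,T_s$.
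\end{definition}

It suffices to consider non-constant $T_r$. The sequence $(\eps_k)$ is nonincreasing. Its exponential decay is due to Even et al.\ \cite{EGLNV98}; see \cite{BGP12} for the connection with moment problems. We shall use the following reduction to Poisson moments.

\begin{lemma}\label{poisson}
Let $T_1,\ldots,T_s$ be arbitrary binary random variables, let $t\in(0,\infty)^s$, and put $\pi_u=\prod_{i\in u}(1-e^{-t_i})$. There is an $\N_0$-valued random variable $Y$ with $\Prob(Y=0)=\Prob(T_1=\cdots=T_s=1)$ such that for all $j\in\N$
\[
\left|\E\binom Yj-\frac{|t|^j}{j!}\right|^2\le e^{2|t|}\sum_{1\le|u|\le j}\frac{\big(\Prob(T_i=0\text{ for all }i\in u)-\pi_u\big)^2}{\pi_u}.
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be Poisson with parameter $t_i$, conditioned to be positive. Take the $Z_i$ independent of each other and of $(T_1,\ldots,T_s)$, and put $Y=\sum_i(1-T_i)Z_i$. For $n\ge1$ we have $\E\binom{Z_i}{n}=t_i^n/(n!\,(1-e^{-t_i}))$. Vandermonde's identity gives
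\[
\E\binom Yj=\sum_{1\le|u|\le j}\frac{c_u}{\pi_u}\Prob(T_i=0\text{ for all }i\in u),
\qquad c_u=\sum_{n\in\N^u,\ |n|=j}\ \prod_{i\in u}\frac{t_i^{n_i}}{n_i!}.
\]
Here $\sum_uc_u=|t|^j/j!\le e^{|t|}$ and $c_u\le\prod_{i\in u}(e^{t_i}-1)\le e^{|t|}\pi_u$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For completeness we prove the elementary facts about $\eps_k$ that we need.

\begin{lemma}\label{epsk}
We have $\eps_1=1$, $\eps_2=1/e$, and $2^{-k-1}\le\eps_k\le2e^{-k/4}$ for all $k$.
\end{lemma}

\begin{proof}
Many identical variables with mean close to $1$ show that $\eps_1=1$. Taking $k+1$ uniform bits conditioned on their parity gives $\eps_k\ge2^{-k-1}$. Next, let all $s$ variables vanish with probability $(s-1)^{-2}$, and otherwise let exactly one uniformly chosen variable vanish. They are pairwise independent with $\Prob(T_r=0)=1/(s-1)$, so $s\to\infty$ gives $\eps_2\ge1/e$.

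For the upper bounds apply Lemma~\ref{poisson} with $e^{-t_i}=\Prob(T_i=1)$, and put $v=|t|$. Then $\E\binom Yj=v^j/j!$ for $j\le k$. For $k=2$, the first and second moment methods give $\max\{0,1-v\}\le\Prob(Y=0)\le1/(1+v)$. Both ends are within $1/e$ of $e^{-v}$.

In general, Bonferroni's inequalities give $|\Prob(Y=0)-e^{-v}|\le v^k/k!$, which is at most $e^{-k/4}$ for $v\le k/4$. For $v>k/4$, binomial thinning of $Y$ replaces $v$ by $k/4$ and does not decrease $\Prob(Y=0)$. So both $\Prob(Y=0)$ and $e^{-v}$ lie in $[0,2e^{-k/4}]$.
\end{proof}

\section{Probabilistic Upper Discrepancy Bounds}\label{S3}

\subsection{Bound on the Star Discrepancy in High Dimension}

\begin{theorem}\label{highup}
For $k\in\N$ and $\delta\in(0,1)$ there is a constant $C=C(k,\delta)$ with the following property. If $d\ge2$, $N\ge C(d\log d)^k$, and $\cP$ is PN or CN, then
\[
\Prob\big(D_N^*(\cP)\le\eps_k+\delta\big)\ge1-\delta .
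\]
\end{theorem}

We first show that approximate moments are almost as good as exact ones. Repairing moments by a small admixture is a familiar idea, cf.\ \cite{AGM03}.

\begin{lemma}\label{stable}
For $k\in\N$, $\delta\in(0,1)$ and $0<v_0<v_1$ there is an $\eta>0$ with the following property. If $Y$ is $\N_0$-valued, $v\in[v_0,v_1]$, and $|\E\binom Yj-v^j/j!|\le\eta$ for all $j\in[k]$, then $|\Prob(Y=0)-e^{-v}|\le\eps_k+\delta$.
\end{lemma}

\begin{proof}
Let $2b$ be the minimum of $e^{-v}v^y/y!$ over $v\in[v_0,v_1]$ and $0\le y\le k$. Let $\nu$ be the law of $\min\{Y,s\}$, and let $\beta$ be the binomial law with parameters $s$ and $1-e^{-v/s}$. For $s$ large, the first $k$ binomial moments of $\nu$ and $\beta$ differ by at most $2\eta$, and $\beta(y)\ge b$ for $y\le k$.

The matrix $\big(\binom yj\big)_{0\le y,j\le k}$ is invertible. Hence some signed measure $\sigma$ on $\{0,\ldots,k\}$ has the same moments of orders $0,\ldots,k$ as $\beta-\nu$ and satisfies $|\sigma(y)|\le C_k\eta$. Choose $\eta$ with $C_k\eta\le\delta b/2$. Then
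\[
\nu'=\frac{\nu+\sigma+\frac\delta2\beta}{1+\frac\delta2}
\]
is a probability distribution on $\{0,\ldots,s\}$ with the same first $k$ moments as $\beta$.

Draw a number from $\nu'$, choose a uniform subset of $[s]$ of that size, and let $T_r=0$ exactly on this subset. Any $j\le k$ of the $T_r$ vanish together with probability $(1-e^{-v/s})^j$, so they are $k$-wise independent. Therefore $|\nu'(0)-e^{-v}|\le\eps_k$. Since $\beta(0)=e^{-v}$, this gives
\[
|\nu(0)-e^{-v}|\le(1+\delta/2)\eps_k+|\sigma(0)|\le\eps_k+\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{highup}]
It suffices to prove the bound $\eps_k+4\delta$ for $\delta\le1/4$. Put $L=\log(1/\delta)$ and
\[
\Gamma=\{(\delta/d)(1+\delta)^l\mid l\in\N_0\}\cap[0,2L+1].
\]
Then $|\Gamma|\le C_\delta\log d$. Let $\mathcal Q$ consist of the boxes $\{x\mid x_i\ge e^{-t_i}\text{ for }i\in u\}$ with $1\le|u|\le k$ and $t_i\in\Gamma$. Their volumes are at least $(\delta/(2d))^k$, so Lemma~\ref{var}(ii) applies if $C$ is large. Thus
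\[
S=\sum_{Q\in\mathcal Q}\frac{\Delta(Q)^2}{\lambda(Q)}
\qquad\text{satisfies}\qquad \E S\le\frac{k(2d|\Gamma|)^k}{N}.
\]
Take $\eta$ from Lemma~\ref{stable} for $v_0=\delta/2$ and $v_1=2L+1$. For $C$ large, Markov's inequality shows that $e^{2v_1}S\le\eta^2$ with probability at least $1-\delta$. Fix such a realization of $\cP$.

For $t\in[0,\infty)^d$ let $R_t=\prod_i[0,e^{-t_i})$, a box of volume $e^{-|t|}$. Suppose first that $t\in(\Gamma\cup\{0\})^d$ and $|t|\in[v_0,v_1]$. Draw $x$ from $\mu$ and apply Lemma~\ref{poisson} to the indicators $T_i$ of $\{x_i<e^{-t_i}\}$, for those $i$ with $t_i>0$. Together with Lemma~\ref{stable} this gives $|\Delta(R_t)|\le\eps_k+\delta$.

Now let $t$ be arbitrary with $2\delta\le|t|\le L$. Rounding to $\Gamma\cup\{0\}$ gives $t^-\le t\le t^+$ with $|t^+|\le(1+\delta)|t^-|+\delta$. Hence $|t^\pm|\in[v_0,v_1]$ and
\[
\lambda(R_{t^-})-\lambda(R_{t^+})\le\delta(1+|t^-|)e^{-|t^-|}\le\delta .
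\]
Since $R_{t^+}\subseteq R_t\subseteq R_{t^-}$, we get $|\Delta(R_t)|\le\eps_k+2\delta$.

Every remaining box $[0,a)$ lies between $\emptyset$ and an anchored box of volume $\delta$, or between an anchored box of volume $e^{-2\delta}$ and the whole cube. In both cases $|\Delta([0,a))|\le\eps_k+4\delta$.
\end{proof}

\subsection{Bounds on the Star Discrepancy in Fixed Dimension}

\begin{theorem}\label{fixedup}
For fixed $d\in\N$ and all $N\ge2$,
\[
\E D_N^*(\cP)\lesssim
\begin{cases}
N^{-1/2}(\log N)^d&\text{if $\cP$ is PI},\\
N^{-1/3}&\text{if $\cP$ is CN},\\
N^{-1/3}(\log N)^{2(d-1)/3}&\text{if $\cP$ is PN}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Call a product of intervals of the form $[0,\alpha)$ or $[\alpha,1)$ a \emph{corner}. The complement of $[0,a)$ is a disjoint union of $d$ corners, so
\begin{equation}\label{onesided}
D_N^*(\cP)\le d\sup_{B\text{ corner}}\big(-\Delta(B)\big).
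\end{equation}
We approximate corners from inside by hyperbolic cross truncations.

Let $B=I_1\times\cdots\times I_d$ be a corner. The binary expansion of its length splits $I_i$, up to at most one point, into sets $I_{i,0},I_{i,1},\ldots$. Here $I_{i,j}$ is empty or a dyadic interval of length $2^{-j}$, and each union $I_{i,0}\cup\cdots\cup I_{i,j}$ is an interval anchored at $0$ or $1$. Let $n=\lfloor\frac12\log_2N\rfloor$, and let $U\subseteq B$ be the union of the boxes $\prod_iI_{i,j_i}$ with $|\bj|\le n$. Since $\lambda(B\setminus U)\le\sum_{|\bj|>n}2^{-|\bj|}$, we have
\begin{equation}\label{inner}
-\Delta(B)\lesssim|\Delta(U)|+n^{d-1}N^{-1/2}.
\end{equation}
For $\bj\in\N_0^l$ with $0\le l\le d$, let $\mathcal E_\bj$ be the partition of the cube into dyadic boxes with side lengths $2^{-j_1},\ldots,2^{-j_l},1,\ldots,1$.

\emph{The case PI.} Uniformly in $B$,
\[
|\Delta(U)|\le\sum_{\bj\in\N_0^d,\ |\bj|\le n}\Big(\sum_{A\in\mathcal E_\bj}\Delta(A)^2\Big)^{1/2}.
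\]
Each term has expectation at most $N^{-1/2}$, so \eqref{onesided} and \eqref{inner} give the claim.

\emph{The case CN.} For a box $E=E_1\times\cdots\times E_d$, telescoping gives
\[
\Delta(E)=\sum_{i=1}^dW_i\big(E_1\times\cdots\times E_{i-1}\times[0,1)^{d-i+1},E_i\big)\prod_{l>i}\lambda(E_l).
\]
Sum this over the boxes forming $U$. In the $i$th term sum first over $j_i$, which merges the $I_{i,j_i}$ into an anchored interval. The weights $\prod_{l>i}\lambda(I_{l,j_l})$ add up to at most $1$. As $W_i(A,[\alpha,1))=-W_i(A,[0,\alpha))$, we obtain
\[
|\Delta(U)|\le\sum_{i=1}^d\ \sum_{\bj\in\N_0^{i-1},\ |\bj|\le n}M_{i,\bj},
\qquad M_{i,\bj}=\max_{A\in\mathcal E_\bj}\sup_\alpha|W_i(A,[0,\alpha))|.
\]

The function $w(\alpha)=W_i(A,[0,\alpha))$ vanishes at $0$ and $1$, and $w(\alpha)+\mu(A)\alpha$ is nondecreasing. So next to any point where $|w|=h>0$, the graph of $|w|$ lies above a triangle of height $h$ and base $h/\mu(A)$. This gives the classical inequality $\sup|w|^3\le3\mu(A)\int_0^1w^2$. Consequently,
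\[
M_{i,\bj}^3\le3\big(2^{-|\bj|}+2^dD_N^*(\cP)\big)V_{i,\bj},\qquad
V_{i,\bj}=\sum_{A\in\mathcal E_\bj}\int_0^1W_i(A,[0,\alpha))^2\,d\alpha .
\]
All boxes $A$ occurring here have volume at least $N^{-1/2}$. Hence Lemma~\ref{var}(i) and (iii) give $\E V_{i,\bj}\lesssim1/N$.

Put $D=\E D_N^*(\cP)$. By H\"older's inequality, $\E M_{i,\bj}\lesssim(2^{-|\bj|/3}+D^{1/3})N^{-1/3}$. Now \eqref{onesided} and \eqref{inner} yield
\[
D\lesssim N^{-1/3}+n^{d-1}(D/N)^{1/3}.
\]
So either $D\lesssim N^{-1/3}$, or $D\lesssim n^{3(d-1)/2}N^{-1/2}\lesssim N^{-1/3}$.

\emph{The case PN.} Here we use a continuous minorant and a different $n$. For $j\in\N$ let $\omega_j$ be the piecewise linear hat function with value $1$ at $2^{-j}$ and support $[2^{-j-1},2^{-j+1}]$. These functions add up to $1$ on $(0,1/2]$. For $\bj\in\N^d$ put
\[
f_\bj(x)=\prod_{i=1}^d\omega_{j_i}\big(\operatorname{dist}(x_i,\R\setminus I_i)\big),
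\qquad f=\sum_{|\bj|\le n}f_\bj .
\]
The sum of all $f_\bj$ is the indicator of the interior of $B$. The support of $f_\bj$ has measure $\lesssim2^{-|\bj|}$, and almost every point lies in at most $2^d$ supports. With $\partial=\partial_1\cdots\partial_d$ we have $|\partial f_\bj|\lesssim2^{|\bj|}$. Therefore
\[
0\le f\le\1_B,\qquad\int(\1_B-f)\,d\lambda\lesssim2^{-n}n^{d-1},\qquad\|\partial f\|^2\lesssim2^nn^{d-1}.
\]
Each factor of $f_\bj$ vanishes at $0$, so $\int f\,d\Delta=\int\partial f(b)\,\Delta([b,1))\,db$. Uniformly in $B$ we get
\[
-\Delta(B)\lesssim2^{-n}n^{d-1}+\Big(2^nn^{d-1}\int\Delta([b,1))^2\,db\Big)^{1/2}.
\]
The last integral has expectation at most $1/N$. Choosing $n$ with $2^{3n}\asymp Nn^{d-1}$ and using \eqref{onesided} finishes the proof.
\end{proof}

\section{Examples of Sampling Schemes with Large Discrepancy}\label{S4}

\subsection{Hiding a Random Density in a Pairwise Independent Scheme}

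All random functions below are jointly measurable. Given a random probability density $1+g$, a \emph{$g$-sample} is obtained by drawing $g$ and then $N$ independent points with density $1+g$. These points are positively correlated. The next result cancels that correlation exactly. We put $c_0=2^{-9}$.

\begin{proposition}\label{plant}
Let $M\ge1$, and let $g$ be a random function on $[0,1)^d$ with $-1\le g\le M$, $\int g=0$, $\E g(x)=0$ for all $x$, and
\[
\E\langle g,f\rangle^2\le M^2\|f\|^2/N\qquad\text{for all }f\in L^2.
\]
Then there is a pairwise independent sampling scheme whose law is a mixture in which the $g$-sample has weight $c_0/(2M^2)$.
\end{proposition}

Call a kernel \emph{small} if it has the form $K(x,y)=\E h(x)h(y)$ for a bounded random function $h$ with
\[
\int h=0,\qquad\sup_x\E h(x)^2\le c_0,\qquad\E\langle h,f\rangle^2\le c_0\|f\|^2/N\quad\text{for all }f\in L^2.
\]
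Then $\int K(x,y)\,dy=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
|K|\le c_0,\qquad\|K\|_{\rm op}\le c_0/N,\qquad\int K(x,y)^2\,dy\le c_0^2/N ,
\end{equation}
where $\|\cdot\|_{\rm op}$ is the norm of the integral operator on $L^2$.

\begin{lemma}\label{realize}
For every small kernel $K$ there is a sampling scheme of $N$ points with pair density $1-K$.
\end{lemma}

\begin{proof}
It suffices to construct a scheme with pair density $1-2K+K'$, where $K'$ is again small. Indeed, iteration then gives small kernels $K_0=K,K_1,\ldots$ and schemes with pair densities $1-2K_j+K_{j+1}$. Choosing the $j$th scheme with probability $2^{-j-1}$, $j\ge0$, gives the pair density $1-K$.

Let $n=\lfloor N/2\rfloor$ and
\[
\alpha=\frac{2n(N-n)}{N(N-1)}\ge\frac12,\qquad\beta=\frac{(N-n)(N-n-1)}{N(N-1)}\le1.
\]
Put $H=8K/\alpha$ and, pointwise, $G=1-\sqrt{1-H^2}$, so that $0\le G\le H^2$. By \eqref{small} and Schur's test,
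\begin{equation}\label{HG}
\int H(x,y)^2\,dy\le\frac{256c_0^2}{N},\qquad\|H\|_{\rm op},\ \|G\|_{\rm op}\le\frac{16c_0}{N}.
\end{equation}
In particular, $s(x)=1-\int G(x,y)\,dy$ satisfies $s(x)^{n-1}\ge1/2$.

Draw independent uniform points $y_1,\ldots,y_n$ and put
\[
F(x)=\frac{1}{4s(x)^{n-1}}\operatorname{Im}\prod_{j=1}^n\big(1-G(x,y_j)+\mathrm iH(x,y_j)\big).
\]
This is a variant of the complex Riesz products of Salem and Zygmund \cite{SZ47}. Each factor has modulus $1$ and mean $s(x)$. Hence $|F|\le1/2$ and $\E[F(x)\mid y_j]=H(x,y_j)/4$. The function $\tilde F=F-\int F$ has the same conditional means and satisfies $|\tilde F|\le1$.

Given $y_1,\ldots,y_n$, draw $N-n$ further points independently with density $1-\tilde F$, and symmetrize. Since $\E\tilde F(x)=0$, this is a sampling scheme. Its pair density is
\[
1-\tfrac\alpha4H+K'=1-2K+K',\qquad K'(x,y)=\beta\,\E\tilde F(x)\tilde F(y).
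\]

It remains to check that $K'$ is small. The Efron--Stein inequality \cite{ES81} states that $\Var\Xi\le n\,\E\Var(\Xi\mid y_2,\ldots,y_n)$ for a square integrable symmetric function $\Xi$ of $y_1,\ldots,y_n$. Given $y_2,\ldots,y_n$, we can write
\[
F(x)=b(x)+a(x)H(x,y_1)-b(x)G(x,y_1)\qquad\text{with }|a|,|b|\le1/2 .
\]
Thus \eqref{HG} gives
\[
\E F(x)^2\le n\int H(x,y)^2\,dy\le128c_0^2,\qquad
\E\langle F,f\rangle^2\le n\Big(\frac{16c_0}N\Big)^2\|f\|^2\le\frac{c_0}N\|f\|^2 .
\]
The first bound implies $\E\tilde F(x)^2\le512c_0^2=c_0$. The second carries over to $\tilde F$, because $\langle\tilde F,f\rangle=\langle F,f-\int f\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plant}]
The kernel $K(x,y)=c_0M^{-2}\,\E g(x)g(y)$ is small, and the $g$-sample has pair density $1+M^2K/c_0$. Use the $g$-sample with probability $c_0/(2M^2)$, the scheme of Lemma~\ref{realize} with probability $1/2$, and MC points otherwise. The resulting pair density is $1$.
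\end{proof}

\subsection{Pairwise Independent Schemes in High Dimension}

\begin{theorem}\label{highlow}
For $k\in\N$ and $\delta\in(0,1)$ there is a constant $c=c(k,\delta)>0$ with the following property. If $2\le N\le c(d\log d)^{k+1}$, then some pairwise independent sampling scheme $\cP$ of $N$ points in $[0,1)^d$ satisfies
\[
\Prob\big(D_N^*(\cP)\ge\eps_k-\delta\big)\ge1-\delta .
\]
\end{theorem}

We shall represent $k$-wise independent binary variables by random anchored boxes. A random choice of the coordinates of a box gains a factor $d$, and a random choice of their number gains a further factor $\log d$.

\begin{lemma}\label{box}
Let $q,\tau\in(0,1)$, and let $m$ be sufficiently large in terms of $q$ and $\tau$. There is a random pair $(B,\psi)$, consisting of a box $B=[0,a)\subseteq[0,1)^m$ of volume $q$ and a function $\psi$ on $[0,1)^m$, such that
\begin{itemize}
\item[(i)] $-1/(1-q)\le\psi\le1/q$, $\int\psi=0$, and $\E\psi(x)=0$ for all $x$;
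\item[(ii)] $|\int_B\psi-1|\le2\tau$;
\item[(iii)] $\E\langle\psi,f\rangle^2\le C_q\|f\|^2/(m\log m)$ for all $f\in L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $L=\lfloor\frac14\log_2m\rfloor$ and $a_l=q^{2^{-l}}$. Choose $l\in[L]$ uniformly, and then a uniform set $J\subseteq[m]$ of size $2^l$. Let $B=\{x\mid x_i<a_l\text{ for }i\in J\}$, with indicator $\xi_{l,J}$. Let $\bar\xi_l$ be the average of $\xi_{l,J}$ over $J$.

Indicators belonging to disjoint sets $J,J'$ are independent under $\lambda$. So $\|\bar\xi_l-q\|^2$ is at most the probability that two independent such sets intersect, which is at most $4^l/m\le m^{-1/2}$. By Chebyshev's inequality the measure of
\[
\Omega_m=\{x\mid|\bar\xi_l(x)-q|\le\tau q(1-q)\text{ for all }l\in[L]\}
\]
tends to $1$. Define
\[
\psi=\frac{1-\tau}{q(1-q)}\,(\xi_{l,J}-\bar\xi_l)\,\1_{\Omega_m}.
\]

On $\Omega_m$ we have $-(1+\tau)q\le\xi_{l,J}-\bar\xi_l\le(1+\tau)(1-q)$, which gives the bounds in (i). The average of $\psi$ over $J$ vanishes. Since $\Omega_m$ and $\bar\xi_l$ are invariant under permutations of the coordinates, $\int\psi$ does not depend on $J$, and so it vanishes too. As $m\to\infty$ we have $\int_B\psi\to1-\tau$ uniformly in $l$ and $J$, which gives (ii).

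For (iii), absorb $\1_{\Omega_m}$ into $f$. It is then enough to prove
\begin{equation}\label{scales}
\sum_{l=1}^L\Var_J\langle\xi_{l,J},f\rangle\le C_q'\|f\|^2/m .
\end{equation}
Let $f=\sum_{u\subseteq[m]}f_u$ be the orthogonal ANOVA decomposition. Then
\[
\langle\xi_{l,J},f\rangle=qf_\emptyset-\frac q{a_l}\sum_{i\in J}\int_{a_l}^1f_{\{i\}}
+\Big\langle\xi_{l,J},\sum_{u\subseteq J,\ |u|\ge2}f_u\Big\rangle .
\]
A set $u$ with $|u|\ge2$ lies in $J$ with probability at most $(2^l/m)^2\le m^{-3/2}$. So the last term has second moment at most $m^{-3/2}\|f\|^2$. The middle term is a sum sampled without replacement, and $q\le a_l$. Its variance is therefore at most
\[
\frac1m\sum_{i=1}^m\langle e_l,f_{\{i\}}\rangle^2,\qquad\text{where }e_l=2^{l/2}\1_{[a_l,1)} .
\]
Since $1-a_l\le2^{-l}\log(1/q)$, we have $0\le\langle e_l,e_{l'}\rangle\le2^{-|l-l'|/2}\log(1/q)$. The Gram matrix of the $e_l$ thus has norm at most $6\log(1/q)$. Hence $\sum_l\langle e_l,f_{\{i\}}\rangle^2\le6\log(1/q)\|f_{\{i\}}\|^2$, and \eqref{scales} follows.
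\end{proof}

\begin{proof}[Proof of Theorem~\ref{highlow}]
It suffices to prove the bound $\eps_k-3\delta$. By choosing $c$ small we may assume that $d$ is large in terms of $k$ and $\delta$. If $N<\delta^{-2}$, MC points will do: with probability $1-(1-\delta^N)^d$ all points are smaller than $\delta$ in some common coordinate, and then $D_N^*\ge1-\delta$. So let $N\ge\delta^{-2}$.

Fix $k$-wise independent binary variables $T_1,\ldots,T_s$ with means $q_r\in(0,1)$ and
\[
\Big|\Prob(T_1=\cdots=T_s=1)-\prod_rq_r\Big|\ge\eps_k-\delta .
\]
Take independent pairs $(B_r,\psi_r)$ from Lemma~\ref{box} with $q=q_r$ and $\tau=\delta/(2s)$. For $x=(x_1,\ldots,x_s)\in([0,1)^m)^s$ define
\[
1+g(x)=\E_T\prod_{r=1}^s\big(1+(T_r-q_r)\psi_r(x_r)\big),
\]
where $\E_T$ averages over the $T_r$ only. By Lemma~\ref{box}(i) every factor is a probability density, and hence so is $1+g$. By $k$-wise independence,
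\[
g(x)=\sum_{u\subseteq[s],\ |u|>k}c_u\prod_{r\in u}\psi_r(x_r),\qquad c_u=\E\prod_{r\in u}(T_r-q_r)\in[-1,1].
\]
Thus $\E g(x)=0$, and $|g|\le M$ for some $M\ge1$ independent of $m$.

The covariance operator of $\prod_{r\in u}\psi_r$ is the tensor product of those of the $\psi_r$, $r\in u$, and of the projections onto constants in the other blocks. Lemma~\ref{box}(iii) therefore gives
\[
\E\langle g,f\rangle^2\le C'(m\log m)^{-k-1}\|f\|^2,\qquad C'=C'(k,\delta).
\]
So Proposition~\ref{plant} applies whenever
\begin{equation}\label{Nm}
N\le(m\log m)^{k+1}/C'.
\end{equation}

Let $B=B_1\times\cdots\times B_s$. The integral of the $r$th factor over $B_r$ lies in $[0,1]$ and, by Lemma~\ref{box}(ii), within $2\tau$ of $T_r$. Hence $\int_B(1+g)$ is within $\delta$ of $\Prob(T_1=\cdots=T_s=1)$, and $|\int_Bg|\ge\eps_k-2\delta$. By Chebyshev's inequality the $g$-sample has $|\Delta(B)|\ge\eps_k-3\delta$ with probability at least $1/2$. We thus have a PI scheme in dimension $sm$ whose discrepancy is at least $\eps_k-3\delta$ with probability at least $\omega=c_0/(4M^2)$.

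Choose $R$ with $(1-\omega)^R\le\delta$; it depends only on $k$ and $\delta$. Put $m=\lfloor d/(sR)\rfloor$, so that \eqref{Nm} holds for small $c$. Concatenate $R$ independent copies of the scheme and fill the remaining coordinates by MC sampling. The result is PI, and with probability at least $1-\delta$ one of the copies has discrepancy at least $\eps_k-3\delta$.
\end{proof}

\subsection{Extremal Schemes in Fixed Dimension}

\begin{theorem}\label{fixedlow}
For fixed $d\in\N$ and every $N\ge2$ there are
\begin{itemize}
\item[(i)] a PI scheme with $\E D_N^*(\cP)\gtrsim N^{-1/2}(\log N)^d$,
\item[(ii)] a PN scheme with $\E D_N^*(\cP)\gtrsim N^{-1/3}(\log N)^{2(d-1)/3}$,
\item[(iii)] a CI scheme with $\E D_N^*(\cP)\gtrsim N^{-1/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since always $D_N^*\ge1/(2N)$, we may assume that $N$ is large. Let
\[
\phi=\1_{[-1,-1/2)}-\1_{[1/2,1)},\qquad\chi(t)=\int_{-\infty}^t\phi,\qquad\phi_\bj(x)=\prod_{i=1}^d\phi(2^{j_i}x_i).
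\]
Then $0\le\chi\le\chi(0)=1/2$, and $\chi$ vanishes outside $[-1,1]$. At each point at most one $\phi_\bj$ is nonzero. In this proof all indices satisfy $j_i\ge3$. Let $z$ be uniform in $[3/8,5/8]^d$, and let $\sigma$ be an independent uniform sign.

(i) As in Menshov's examples for orthogonal series (see \cite{KS89}), we use a kernel of Hilbert type. Let $n=\lfloor\frac12\log_2N\rfloor$ and
\[
g(x)=\sigma N^{-1/2}\sum_{|\bj|\le n}2^{|\bj|}\phi_\bj(x-z).
\]
Then $|g|\le1$, $\int g=0$ and $\E g(x)=0$. As $|\hat\phi(\xi)|\lesssim\min\{|\xi|,|\xi|^{-1}\}$, the Fourier transform of $\sum_{|\bj|\le n}2^{|\bj|}\phi_\bj$ is bounded by $\prod_i\sum_j|\hat\phi(2^{-j}\xi_i)|\lesssim1$. Plancherel's theorem in the variable $z$ gives $\E\langle g,f\rangle^2\lesssim\|f\|^2/N$.

Proposition~\ref{plant} thus applies with $M$ depending only on $d$. By Jensen's inequality the expected discrepancy of the $g$-sample is at least
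\[
\E\Big|\int_{[0,z)}g\Big|=2^{-d}N^{-1/2}\,\#\{\bj\mid|\bj|\le n\}\asymp N^{-1/2}(\log N)^d .
\]

(ii) For $n\ge3d$ to be chosen, put
\[
g(x)=\frac\sigma2\sum_{|\bj|=n}\phi_\bj(x-z),\qquad\Phi(x)=2^{-n-1}\sum_{|\bj|=n}\prod_{i=1}^d\chi(2^{j_i}x_i).
\]
Then $|g|\le1/2$, and the integrals of $g$ over $[0,a)$ and $[a,1)$ are $\sigma\Phi(a-z)$ and $(-1)^d\sigma\Phi(a-z)$. For $|\bj|=|\bj'|=n$ we have $\sum_i\max\{j_i,j_i'\}=n+|\bj-\bj'|/2$. Hence
\[
\Phi(0)\asymp2^{-n}n^{d-1},\qquad\|\Phi\|^2\lesssim2^{-3n}\sum_{\bj,\bj'}2^{-|\bj-\bj'|/2}\lesssim2^{-3n}n^{d-1}.
\]

We compensate for $g$ by a weak stratification of the first coordinate. Let $r(x)=\operatorname{sign}(x_1-1/2)$. Among numbers $c_1,\ldots,c_N$ let $\lfloor N/2\rfloor$ equal $1/2$, as many equal $-1/2$, and a possible remaining one equal $0$. Given $g$, draw independent points with densities $1+g+c_jr$, and symmetrize. Since $\sum_jc_j=0$ and $\E g(x)=0$, this is a sampling scheme with pair density
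\[
1+\E g(x)g(y)-\gamma\,r(x)r(y),\qquad\gamma=\frac{\sum_jc_j^2}{N(N-1)}\ge\frac1{4N}.
\]
For $Q=[a,1)$ and $R=[b,1)$ it follows that
\[
\Prob(p_1\in Q,p_2\in R)-\lambda(Q)\lambda(R)=\E\Phi(a-z)\Phi(b-z)-\gamma\rho(a)\rho(b),
\]
where $\rho(a)=\int_Qr=\min\{a_1,1-a_1\}\prod_{i\ge2}(1-a_i)\ge0$.

The first term vanishes unless $a,b\in[1/4,3/4]^d$. In that case it is at most $4^d\|\Phi\|^2$, while $\rho(a),\rho(b)\ge4^{-d}$. So the scheme is PN as soon as $2^{-3n}n^{d-1}\le c_d/N$ for a suitable $c_d>0$. Take the least such $n\ge3d$. Given $z$ and $\sigma$, the mean of $\Delta([0,z))$ is $\sigma\Phi(0)$. Hence
\[
\E D_N^*(\cP)\ge\Phi(0)\asymp N^{-1/3}(\log N)^{2(d-1)/3}.
\]

(iii) In dimension one, PN and CI coincide. Concatenate the scheme from (ii) for $d=1$ with MC points in the other coordinates.
\end{proof}

\section{Comparison of the Notions}\label{S5}

For $\cX\in\{\mathrm{PI},\mathrm{CI},\mathrm{CN},\mathrm{PN}\}$ let $e_\cX(N,d)$ be the supremum of $\E D_N^*(\cP)$ over all sampling schemes of $N$ points in $[0,1)^d$ with property $\cX$. Theorems~\ref{fixedup} and~\ref{fixedlow} give the following.

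\begin{corollary}
For fixed $d$ and $N\ge2$,
\begin{gather*}
e_{\rm PI}(N,d)\asymp N^{-1/2}(\log N)^d,\qquad e_{\rm CI}(N,d)\asymp e_{\rm CN}(N,d)\asymp N^{-1/3},\\
e_{\rm PN}(N,d)\asymp N^{-1/3}(\log N)^{2(d-1)/3}.
\end{gather*}
\end{corollary}

So for pairs of points, relaxing independence to negative dependence costs a power of $N$. For the conditions on all $N$ points in \cite{GH21,WGH20} it costs at most a logarithmic factor.

In high dimension the four notions give the same order. Let $N_\cX(\eps,d)$ be the least $n\ge2$ such that $e_\cX(N,d)\le\eps$ for all $N\ge n$.

\begin{corollary}\label{stairs}
Let $\cX$ be any of the four properties.
\begin{itemize}
\item[(i)] Fix $k\in\N$. If $d\to\infty$, $N/(d\log d)^k\to\infty$ and $N/(d\log d)^{k+1}\to0$, then $e_\cX(N,d)\to\eps_k$.
\item[(ii)] Fix $\eps\in(0,1)\setminus\{\eps_2,\eps_3,\ldots\}$ and put $\kappa(\eps)=\min\{k\mid\eps_k<\eps\}$. There are $c_\eps,C_\eps>0$ such that for all $d\ge2$
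\[
c_\eps(d\log d)^{\kappa(\eps)}\le N_\cX(\eps,d)\le C_\eps(d\log d)^{\kappa(\eps)}.
\]
Moreover, $\log_2(1/\eps)-1\le\kappa(\eps)\le4\log(2/\eps)+1$, and $\kappa(\eps)=2$ for $1/e<\eps<1$.
\end{itemize}
\end{corollary}

\begin{proof}
Each of the four properties follows from PI and implies PN or CN. Since $0\le D_N^*\le1$, Theorems~\ref{highup} and~\ref{highlow} give
\begin{align*}
e_\cX(N,d)&\le\eps_k+2\delta&&\text{for }N\ge C(k,\delta)(d\log d)^k,\\
e_\cX(N,d)&\ge\eps_k-2\delta&&\text{for }2\le N\le c(k,\delta)(d\log d)^{k+1}.
\end{align*}
This proves (i). In (ii) we have $\kappa=\kappa(\eps)\ge2$ and $\eps_\kappa<\eps<\eps_{\kappa-1}$. Use the first bound with $k=\kappa$ and the second with $k=\kappa-1$, both for small $\delta$. The statements about $\kappa(\eps)$ follow from Lemma~\ref{epsk}.
\end{proof}

As $\kappa$ is unbounded, none of the four notions implies a bound $\E D_N^*(\cP)\le Cd^aN^{-b}$ with constants $C,a$ and $b>0$.

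\begin{remark}
Theorem~\ref{highup} applies to scrambled $(0,m,d)$-nets, which are PN \cite{WLD21}. For prime $N$ it also applies to randomly shifted and jittered rank-1 lattices, which are CI \cite{WG19} but in general not negatively dependent in the sense involving all points \cite{WGH20}.

For these lattices a standard pigeonhole argument shows that the power of $d$ must indeed grow. Up to order, the points are $jg+U+J_j\bmod1$ with $g\in N^{-1}\mathbb Z^d$, a common shift $U$, and $J_j\in[0,1/N)^d$. Suppose that $6h\le N<\binom dh$. Two different $h$-sets of coordinates of $g$ have the same sum modulo $1$. So $v\cdot g\in\mathbb Z$ for some nonzero $v\in\{0,\pm1\}^d$ with at most $2h$ nonzero entries. All $v\cdot p_j$ then lie modulo $1$ in an interval of length $1/3$, and some function $\cos(2\pi v\cdot x-\theta)$ is at least $1/2$ at every sample point. Its integral is zero and its Hardy--Krause variation is at most $(1+2\pi)^{2h}$. The Koksma--Hlawka inequality gives $D_N^*(\cP)\ge\frac12(1+2\pi)^{-2h}$ for every realization.
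\end{remark}

\end{document}
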